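# Halving the Regret of Pick-the-Winner in One-Shot Multi-Arm RCTs: The Exact Covariance-Only Minimax Regret for Uncorrelated Arms and Block Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the pick-the-winner rule can be improved when one of $J$ arms is selected from unbiased estimates and only a positive definite bound $\Sigma$ on their covariance matrix is known. A concave program over the simplex defines a number $W$, and an explicit randomized rule has worst-case regret at most $W/2$. A matching lower bound holds if and only if a matrix computed from $\Sigma$ satisfies the triangle inequality. This is the case for uncorrelated arms with arbitrary variances, for generalized least squares in connected block designs, and for every $\Sigma$ with at most three arms. In these cases, pick-the-winner has worst-case regret exactly $W$, and subtracting unequal arm-specific penalties makes it worse. Moreover, every minimax rule randomizes, and the least-favorable prior has exactly one support point per arm, up to common shifts. The factor of two also arises with known normal errors. We construct a sequence of correlated normal experiments along which the same rule is asymptotically minimax and pick-the-winner has asymptotically twice the minimax regret.

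## 1 Introduction

A multi-arm randomized controlled trial (RCT) is usually reported as a vector of estimates and a covariance matrix. The decision-maker (DM) then usually adopts the arm with the largest estimate. Joo (2025) proposes to improve on this empirical success rule by turning the covariance matrix into minimax-regret (MMR) decision boundaries, computed numerically under multivariate normal (MVN) errors. The proposal raises two questions. How much regret can a rule save relative to empirical success? And what can be guaranteed from the covariance matrix alone, if the normal approximation is not trusted?

We answer both questions exactly in the model where nature chooses the mean rewards and any centered error distribution with covariance at most $\Sigma$. Our answer covers uncorrelated arms with arbitrary variances, connected block designs, and all three-arm problems. The minimax regret is

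$$
\frac W2,\qquad W=\max_{q\in\Delta}\ \operatorname{tr}\Big[\big(\Sigma^{1/2}(\operatorname{diag}(q)-qq^\top)\Sigma^{1/2}\big)^{1/2}\Big],
$$

where $\Delta$ is the probability simplex. The worst-case regret of empirical success is $W$. The attainable improvement is therefore exactly a factor of two, whatever the number of arms and their variances. For an arbitrary positive definite $\Sigma$, the upper bound $W/2$ still holds, and we give a necessary and sufficient condition for it to be sharp.

The lower bound comes from a symmetry. Nature draws the mean vector and the error vector independently from the same $J$-point distribution. Their sum singles out two arms, one best and one merely lucky, and nothing in the data tells them apart. The upper bound is attained by a rule that solves a quadratic program.

Under the same restrictions, the solution has one least-favorable support point per arm, as in Joo's description of the MVN problem. It departs from that description in two ways. Every optimal rule randomizes, and subtracting variance penalties from the estimates cannot reduce worst-case regret.

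The factor of two does not depend on ambiguity about the error distribution. We exhibit correlated MVN experiments with $d$ factors and many arms in which the minimax regret is $(\tfrac12+o(1))\sqrt d$. Empirical success, with or without penalties, has worst-case regret at least $(1-o(1))\sqrt d$.

### 1.1 Related Literature

Exact MMR rules for two arms go back to work following Manski (2004), including Stoye (2009) and Tetenov (2012). With more arms, Chen and Guggenberger (2024) solve the bounded-outcome problem with equal sample sizes, and Masten (2023) studies when empirical success is optimal. Manski and Tetenov (2016) bound its regret, and Guggenberger and Huang (2025) approximate MMR rules numerically. Joo (2025), the starting point of this paper, treats a known location family. The argument given there for the size of the least-favorable support applies Carathéodory's theorem to the game without data, and we do not rely on it. We know of no earlier exact solution of the covariance-only problem with many arms.

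The number $W$ is not new. It is the largest expected maximum of a centered vector with covariance $\Sigma$. Bertsimas, Natarajan and Teo (2006) and Mishra et al. (2012) compute this bound by semidefinite programming. The concave program is due to Ahipaşaoğlu, Li and Natarajan (2019), and our $J$-point distribution is an extremal distribution for their problem. See also Nikolov and Tang (2023), and Viakhirev, Borodin and Mkrtchian (2026) for recent sharp bounds on the winner's bias. This literature yields the regret bound $W$ for empirical success. We halve that bound and prove the matching lower bound over all rules.

Our upper bound uses the first-order condition of a quadratically regularized problem, as in the analysis of Q-aggregation (Dai, Rigollet and Zhang, 2012). For uncorrelated arms with equal variances, our rule is the sparsemax map of Martins and Astudillo (2016). Fractional treatment rules also arise under partial identification (Stoye, 2012) and nonlinear regret (Kitagawa, Lee and Qiu, 2022). Here the means are identified and regret is linear.

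To verify the triangle inequality, we combine the integral formula for the matrix geometric mean (Kubo and Ando, 1980) with the metric property of effective resistance (Klein and Randić, 1993). The MVN lower bound uses a known information-theoretic phenomenon, which we prove in the form needed. A random codeword above channel capacity is estimated essentially as if it were Gaussian (see Merhav, Guo and Shamai, 2010).

Section 2 determines the minimax value. Section 3 describes the optimal strategies and compares them with simpler rules. Section 4 treats MVN errors, Section 5 gives examples, and Section 6 concludes.

## 2 The Minimax Value of the Covariance-Only Selection Problem

### 2.1 The Problem

**Setup and notation.** There are $J\ge2$ arms with unknown mean rewards $\theta\in\mathbb R^J$. The DM observes $x=\theta+\xi$ and knows a positive definite matrix $\Sigma$. The law $P$ of $\xi$ belongs to

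$$
\mathcal P=\{P:\ E\xi=0,\ \operatorname{Cov}(\xi)\preceq\Sigma\}.
$$

Since nature chooses $\theta$ and $P$ jointly, this covers every unbiased estimator with covariance at most $\Sigma$. A rule is a measurable map $\phi:\mathbb R^J\to\Delta$. It is deterministic if it takes values among the unit vectors $e_1,\dots,e_J$.

Let $H=\{a:\mathbf 1^\top a=0\}$ be the space of contrasts, let $\Pi$ be the orthogonal projection onto $H$, and put $C=\Pi\Sigma\Pi$. If a symmetric matrix annihilates $\mathbf 1$, its inverse and its powers are taken on $H$ and extended by zero on $\mathbf 1$.

**Risk and solution concept.** The regret of $\phi$ is

$$
R(\theta,P,\phi)=\max_k\theta_k-\theta^\top E\phi(\theta+\xi).
$$

We write $\bar R(\phi)=\sup_{\theta,\,P\in\mathcal P}R(\theta,P,\phi)$ and $\bar V=\inf_\phi\bar R(\phi)$. When $P$ is known, as in Joo (2025), the value is $V(P)=\inf_\phi\sup_\theta R(\theta,P,\phi)$.

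### 2.2 The Strategies of the DM and of Nature

For $q\in\Delta$, put

$$
S(q)=\operatorname{diag}(q)-qq^\top,\qquad F(q)=\operatorname{tr}\big[(C^{1/2}S(q)C^{1/2})^{1/2}\big].
$$

Replacing $C$ by $\Sigma$ does not change $F$. Let $p$ maximize $F$, and set $W=F(p)$ and $S=S(p)$. Define

$$
K=C^{1/2}(C^{1/2}SC^{1/2})^{-1/2}C^{1/2}. \tag{2.1}
$$

For $a,a'\in H$, write $\langle a,a'\rangle=a^\top Ka'$ and $\|a\|^2=\langle a,a\rangle$. Euclidean length is denoted by $|\cdot|$. Finally, set

$$
D_{ij}=\tfrac12\|e_i-e_j\|^2,\qquad z^i=\Sigma C^{-1}K(e_i-p).
$$

**Lemma 2.1 (Geometry of the Covariance Matrix).** *The function $F$ is strictly concave, and $p_i>0$ for all $i$. Moreover:*

*(i) $KSK=C$ and $\operatorname{tr}(K^{-1}\Sigma)=W\le\sqrt{\operatorname{tr}\Sigma}$.*

*(ii) $\|e_i-p\|^2=W$ and $\sum_jp_jD_{ij}=W$ for all $i$.*

*(iii) $\Pi z^i=K(e_i-p)$ and $z^i_i-z^i_k=D_{ik}$. The law $P^*$ that puts mass $p_i$ on $z^i$ belongs to $\mathcal P$.*

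*Proof.* See Appendix A.1. ∎

Nature will use $P^*$ both as the prior on $\theta$ and as the error distribution. The DM will use

$$
\delta(x)=\arg\max_{q\in\Delta}\Big\{q^\top x-\tfrac12\|q-p\|^2\Big\}. \tag{2.2}
$$

Equivalently, $\delta(x)$ is the point of $\Delta$ nearest to $p+K^{-1}x$ in the norm $\|\cdot\|$. The rule is therefore Lipschitz and unaffected by common shifts of $x$.

### 2.3 The Exact Value

**Condition T.** $D_{ij}\le D_{ik}+D_{kj}$ for all $i,j,k$.

We say that the condition holds *strictly* if the inequality is strict whenever $i,j,k$ are distinct.

**Theorem 2.1 (Minimax Value).** *Let $\Sigma$ be positive definite.*

*(i) $(1-2^{-1/2})W\le\bar V\le\bar R(\delta)\le W/2$.*

*(ii) $\bar V=W/2$ if and only if Condition T holds. In that case $\delta$ is minimax.*

*(iii) Under Condition T, $W/2$ is also the supremum of $V(P)$ over centered laws with covariance exactly $\Sigma$ and a positive, real-analytic density.*

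*Proof.* See Appendix B.1. ∎

By part (iii), the guarantee $W/2$ cannot be improved within the smooth, fully supported location families of Joo (2025), even if the DM is told the family. The priors used for this lower bound are uniformly bounded, so it also holds when $\theta$ is restricted to a large enough cube.

Condition T concerns the implicitly defined matrix $D$. The next theorem verifies it directly from $\Sigma$.

**Theorem 2.2 (Designs with an Exact Solution).** *Condition T holds strictly in each of the following cases:*

*(i) $J\le3$.*

*(ii) All off-diagonal entries of $C^{-1}$ are nonpositive. This includes every diagonal $\Sigma$.*

*For $J=4$, there is a positive definite $\Sigma$ for which Condition T fails.*

*Proof.* See Appendix B.2. ∎

For uncorrelated arms with precisions $\tau_k=1/\sigma_k^2$,

$$
C^{-1}=\operatorname{diag}(\tau)-\frac{\tau\tau^\top}{\mathbf 1^\top\tau}. \tag{2.3}
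$$

Case (ii) also covers connected block designs. Suppose that each site tests a subset of the arms, with uncorrelated errors of known variances and an unknown site effect. For the generalized least squares estimator, $C^{-1}$ is then a sum over sites of matrices of the form (2.3), with $\tau_k=0$ for untested arms.

## 3 Optimal Strategies and the Cost of Simpler Rules

A prior on pairs $(\theta,P)$ is *least favorable* if its Bayes risk equals $\bar V$.

**Theorem 3.1 (Least-Favorable Prior and Necessity of Randomization).**

*(i) Under Condition T, drawing $\theta$ from $P^*$ and setting $P=P^*$ is least favorable. Every least-favorable prior gives probability $p_i$ to the event $\theta\in z^i+\mathbb R\mathbf 1$, for each $i$.*

*(ii) If Condition T holds strictly, every minimax rule $\phi$ satisfies $\phi(z^i+z^j)=(e_i+e_j)/2$ for all $i,j$. It also randomizes on a set of positive Lebesgue measure.*

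*Proof.* See Appendix B.3. ∎

For $i\ne j$, arms $i$ and $j$ tie for first place at $x=z^i+z^j$. Every minimax rule treats them equally there, however different their variances are.

For $b\in\mathbb R^J$, let $\phi^b$ select an arm maximizing $x_k-b_k$, with any measurable tie-breaking. These rules include lower-confidence-bound rules based on $\Sigma$. The rule $\phi^0$ is empirical success.

**Theorem 3.2 (Empirical Success Loses Exactly a Factor of Two).** *For every positive definite $\Sigma$, $\bar R(\phi^0)\le W$. Under Condition T,*

$$
\bar R(\phi^0)=W=2\bar V,\qquad \bar R(\phi^b)\ge W+\max_kb_k-p^\top b .
$$

*In particular, every nonconstant penalty is then strictly worse than no penalty.*

*Proof.* See Appendix B.4. ∎

For uncorrelated arms, we can also bound the regret of arbitrary deterministic rules and the gain from knowing that the arms are independent.

**Proposition 3.1 (Uncorrelated Arms).** *Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2)$ and $\bar s=\max_k\sigma_k^2/\operatorname{tr}\Sigma$.*

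*(i) If $J\ge3$ and $\sigma_i>\sigma_j$, then $p_i>p_j$.*

*(ii) If $\bar s\le1/2$, every deterministic rule has $\bar R(\phi)\ge(1-2\bar s)^2\sqrt{\operatorname{tr}\Sigma/2}$.*

*(iii) There is a centered law $P$ with covariance $\Sigma$ and independent, infinitely divisible coordinates for which $V(P)\ge(0.4-\bar s)\sqrt{\operatorname{tr}\Sigma}$.*

*Proof.* See Appendix B.5. ∎

Since $\delta(0)=p$, part (i) says that $\delta$ favors noisier arms when all estimates tie.

For the other parts, recall that $\bar V\le\frac12\sqrt{\operatorname{tr}\Sigma}$. As $\bar s\to0$, deterministic decision boundaries of any shape lose a factor of at least $\sqrt2-o(1)$. In the same limit, restricting nature to independent arms lowers the value by at most $20\%$. By infinite divisibility, this remains true when each estimate must be an average of $n$ i.i.d. outcomes, for any $n$, provided the DM sees only those averages.

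## 4 The Factor of Two in the MVN Selection Problem

We now let the DM know that the errors are normal. For each $d$, choose finitely many unit vectors $t_1,\dots,t_J\in\mathbb R^d$ such that every unit vector is within distance $\eta_d$ of one of them, where $\eta_d\to0$. Set

$$
\Sigma_d=(t_k^\top t_l)_{k,l\le J}+J^{-1}I_J,\qquad P_d=\mathcal N(0,\Sigma_d).
$$

All arms have the same variance, and they are correlated through $d$ common factors.

**Theorem 4.1 (Asymptotic Value of the MVN Factor Model).** *As $d\to\infty$:*

*(i) Both $V(P_d)$ and $\sup_\theta R(\theta,P_d,\delta)$ equal $(\frac12+o(1))\sqrt d$.*

*(ii) Both $\sup_\theta R(\theta,P_d,\phi^0)$ and $\inf_b\sup_\theta R(\theta,P_d,\phi^b)$ equal $(1+o(1))\sqrt d$.*

*Proof.* See Appendix B.6. ∎

Along this sequence, the MVN-MMR rule asymptotically halves the regret of empirical success. To first order, it does no better than rule (2.2), which does not use normality.

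A routine conjugate-prior calculation limits how much larger the MVN gain can be. For any $\Sigma$, let $w=E\max_k\xi_k$. Empirical success has regret at most $w$. The prior $\mathcal N(0,a^2\Sigma)$ has Bayes risk $(a-a^2/\sqrt{1+a^2})w$, which equals $0.3w$ at $a=3/4$. The supremum of the improvement factor over all MVN problems thus lies between $2$ and $10/3$.

## 5 Examples

With two arms, let $v^2=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}$. Then $\bar V=v/4$, and $\delta_1(x)$ equals $\frac12+(x_1-x_2)/(2v)$ truncated to $[0,1]$.

With $\Sigma=\sigma^2I_J$, we have $p=\mathbf 1/J$ and $K=\sigma\sqrt J\,\Pi$. Hence

$$
\bar V=\frac{\sigma(J-1)}{2\sqrt J},
$$

and $\delta(x)$ is the Euclidean projection of $x/(\sigma\sqrt J)$ onto $\Delta$.

In the asymmetric three-arm example of Joo (2025), the contrasts $x_2-x_1$ and $x_3-x_1$ are uncorrelated, with variances $1$ and $6$. Therefore

$$
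F(q)^2=q_2(1-q_2)+6q_3(1-q_3)+2\sqrt{6q_1q_2q_3}.
$$

Numerical maximization gives $p\approx(0.250,0.314,0.436)$ and $\bar V\approx0.806$, against $1.612$ for empirical success. These weights are close to the weights $(0.249,0.318,0.433)$ that Joo reports under normality.

## 6 Concluding Remarks

When only a covariance bound is known and Condition T holds, the worst-case regret of pick-the-winner can be halved and cannot be reduced further. The optimal rule requires one concave maximization and one projection. We have not determined the exact value when Condition T fails, nor whether two is the largest improvement factor under normality.

# Appendix

## A Preliminary Results

Throughout the appendix, $u_i=e_i-p$. Thus $\sum_ip_iu_i=0$ and $\sum_ip_iu_iu_i^\top=S$.

### A.1 Proof of Lemma 2.1

The map $A\mapsto\operatorname{tr}A^{1/2}$ is concave and strictly increasing on positive semidefinite matrices. Also,

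$$
S((1-\epsilon)q+\epsilon q')=(1-\epsilon)S(q)+\epsilon S(q')+\epsilon(1-\epsilon)(q-q')(q-q')^\top .
$$

Hence $F$ is strictly concave.

The form $a^\top S(q)a$ is the variance of $a_k$ when $k\sim q$. So $S(q)$ is nonsingular on $H$ exactly when $q$ has full support. Suppose $q$ does not, and let $q'$ be uniform. Then $C^{1/2}S(q')C^{1/2}\succeq c\Pi$ for some $c>0$, while $C^{1/2}S(q)C^{1/2}$ has a zero eigenvalue on $H$. For small $\epsilon>0$, it follows that

$$
F((1-\epsilon)q+\epsilon q')\ge\sqrt{1-\epsilon}\,F(q)+\sqrt{c\epsilon}>F(q).
$$

Thus $p$ has full support, and $K$ is positive definite on $H$.

**Part (i).** Formula (2.1) gives $KSK=C$ and $\operatorname{tr}(KS)=W$. Hence $\operatorname{tr}(K^{-1}\Sigma)=\operatorname{tr}(K^{-1}C)=W$. Whenever $AA^\top=\Sigma$, the number $W$ is the nuclear norm of $S^{1/2}A$. Cauchy–Schwarz and $\operatorname{tr}S\le1$ give $W\le\sqrt{\operatorname{tr}\Sigma}$.

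**Part (ii).** The derivative of $S(\cdot)$ at $p$ in the direction $u_i$ is $u_iu_i^\top-S$. The derivative of $F$ in that direction is therefore

$$
\tfrac12\operatorname{tr}\big[K(u_iu_i^\top-S)\big]=\tfrac12\big(\|u_i\|^2-\operatorname{tr}(KS)\big). \tag{A.1}
$$

It vanishes because $p$ is an interior maximizer. So $\|u_i\|^2=W$ and $D_{ij}=W-\langle u_i,u_j\rangle$. Averaging over $j\sim p$ gives the second claim.

**Part (iii).** Since $\Pi\Sigma C^{-1}=\Pi$, we have $\Pi z^i=Ku_i$. Hence $z^i_i-z^i_k=\langle u_i-u_k,u_i\rangle=D_{ik}$. The law $P^*$ is centered, and its covariance is

$$
\Sigma_0=\Sigma C^{-1}KSKC^{-1}\Sigma=\Sigma C^{-1}\Sigma .
$$

Because $C^{-1}\Sigma C^{-1}=C^{-1}$, the matrix $\Sigma^{1/2}C^{-1}\Sigma^{1/2}$ is an orthogonal projection. Thus $\Sigma_0\preceq\Sigma$. ∎

### A.2 A Regret Identity and Its Equality Case

For $x=\theta+\xi$, define

$$
q=\delta(x),\qquad y=p+K^{-1}\xi,\qquad \psi=x-K(q-p),\qquad \gamma_i=\max_k\psi_k-\psi_i\ge0 .
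$$

Let $r_i(\theta,P)=\theta_i-\theta^\top Eq$, so that $R(\theta,P,\delta)=\max_ir_i(\theta,P)$.

**Lemma A.1 (Regret Identity).** *For all $i$, $\theta$ and $P\in\mathcal P$,*

$$
r_i(\theta,P)=\frac{\|e_i-p\|^2+\operatorname{tr}(K^{-1}\operatorname{Cov}\xi)}4-E\Big\|q-\frac{e_i+y}2\Big\|^2-E\gamma_i . \tag{A.2}
$$

*In particular, $r_i\le W/2$. Identity (A.2) remains true if, with $K$ fixed, $p$ is replaced throughout (including in (2.2)) by any vector whose coordinates sum to one.*

*Proof.* The first-order conditions for (2.2) say that $\psi_k=\max_l\psi_l$ whenever $q_k>0$. Hence $(e_i-q)^\top\psi=-\gamma_i$. Since $\Pi\xi=K(y-p)$,

$$
\psi=\theta+K(y-q)\quad\text{up to a multiple of }\mathbf 1. \tag{A.3}
$$

Therefore

$$
(e_i-q)^\top\theta=\langle e_i-q,\,q-y\rangle-\gamma_i=\tfrac14\|e_i-y\|^2-\Big\|q-\frac{e_i+y}2\Big\|^2-\gamma_i .
$$

Taking expectations and using $Ey=p$ gives (A.2). Lemma 2.1 bounds the first term of (A.2) by $(W+W)/4$. ∎

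**Lemma A.2 (Equality Case).** *Fix $i$.*

*(i) If $r_i(\theta,P)=W/2$, then $\theta\in z^i+\mathbb R\mathbf 1$, and $y=e_j$ with probability $p_j$ for each $j$. Moreover, $D_{ij}\le D_{ik}+D_{kj}$ for all $j,k$.*

*(ii) If $\sup_{\theta,P}r_i=W/2$, the supremum is attained.*

*Proof.* (i) Equality in (A.2) forces $\Pi\operatorname{Cov}(\xi)\Pi=C$. It also forces $y=2q-e_i$ and $\gamma_i=0$ almost surely. The first fact gives $\operatorname{Cov}(y)=S$, that is, $Eyy^\top=\operatorname{diag}(p)$.

The coordinates $y_j=2q_j$ with $j\ne i$ are nonnegative, and their pairwise products have mean zero. So almost surely at most one of them is nonzero. On the event $y_j>0$, where $j\ne i$,

$$
y=e_i+y_j(e_j-e_i),\qquad y-q=\tfrac12y_j(e_j-e_i),\qquad \psi_i=\psi_j=\max_k\psi_k .
$$

By (A.3), $\theta_i-\theta_j=y_jD_{ij}$ on this event. Thus $y_j$ takes only one nonzero value. Since $Ey_j=Ey_j^2=p_j>0$, that value is $1$ and it has probability $p_j$. It follows that $\theta_i-\theta_j=D_{ij}$ for all $j$, so $\theta\in z^i+\mathbb R\mathbf 1$. On the same event, (A.3) gives

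$$
0\le\psi_i-\psi_k=D_{ik}-\tfrac12\langle e_k-e_i,e_j-e_i\rangle=\tfrac12(D_{ik}+D_{kj}-D_{ij}).
$$

(ii) Take a maximizing sequence $(\theta^n,P^n)$, shifted so that $\theta^n_i=0$. By (A.2), $E\gamma_i\to0$ and $Eq\to(e_i+p)/2$. Since $E\gamma_i\ge\theta^n_k-O(1)$, the coordinates of $\theta^n$ are bounded above. They are also bounded below, because $-\sum_k\theta^n_kEq_k\le W/2$ and each $Eq_k$ has a positive limit.

The laws $P^n$ have bounded second moments. Along a subsequence, $\theta^n\to\theta$ and $P^n\to P$ weakly. Uniform integrability and Fatou's lemma give $P\in\mathcal P$. Since $\delta$ is bounded and Lipschitz, $r_i(\theta^n,P^n)\to r_i(\theta,P)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 2.1

Lemma A.1 gives $\bar R(\delta)\le W/2$.

**Step 1. The lower bounds.** Draw $\theta$ and $\xi$ independently from $P^*$. The observation $z^i+z^j$ is symmetric in $i$ and $j$. By Lemma 2.1(iii), the average regret of any rule $\phi$ is

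$$
\sum_{i,j,k}p_ip_j\phi_k(z^i+z^j)D_{ik}=\frac12\sum_{i,j,k}p_ip_j\phi_k(z^i+z^j)(D_{ik}+D_{jk}). \tag{B.1}
$$

Under Condition T, this is at least $\frac12\sum_{i,j}p_ip_jD_{ij}=W/2$. This proves sufficiency in (ii).

Without Condition T, we still have

$$
D_{ik}+D_{jk}=2W-\langle u_i+u_j,u_k\rangle\ge2W-\sqrt W\,\|u_i+u_j\|.
$$

Since $\sum_{i,j}p_ip_j\|u_i+u_j\|^2=2W$, Jensen's inequality bounds (B.1) below by $(1-2^{-1/2})W$. This proves (i).

**Step 2. Necessity of Condition T.** Suppose $D_{ij}>D_{ik}+D_{kj}$ for some $i,j,k$. By Lemma A.2, $\sup r_i=W/2-\kappa$ for some $\kappa>0$. Consider the rule $\delta'(x)=\delta(x-\epsilon e_i)$, and let $r'_l$ be the analogue of $r_l$ for this rule. For arm $i$,

$$
r_i'(\theta,P)\le r_i(\theta-\epsilon e_i,P)+\epsilon\le W/2-\kappa+\epsilon .
$$

The rule $\delta'$ is (2.2) with $p$ replaced by $p'=p-\epsilon K^{-1}e_i$. For $l\ne i$, Lemma A.1 therefore gives

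$$
r_l'\le\tfrac14\big(\|e_l-p'\|^2+W\big)=\tfrac12W-\tfrac12\epsilon p_i+O(\epsilon^2).
$$

Both bounds are uniform in $(\theta,P)$. Hence $\bar R(\delta')<W/2$ for small $\epsilon>0$.

**Step 3. Smooth location families.** Fix $a\in(0,1)$. Draw $i,j\sim p$ and $\zeta\sim\mathcal N(0,\Sigma-a^2\Sigma_0)$ independently. The covariance of $\zeta$ is positive definite. Let $\theta=az^i$, and let $P$ be the law of $\xi=az^j+\zeta$. This law is centered, has covariance $\Sigma$, and has a positive analytic density.

The average regret of $\phi$ is $a$ times (B.1), evaluated at the rule $x\mapsto E\phi(ax+\zeta)$. So $V(P)\ge aW/2$. Letting $a\uparrow1$ and using $V(P)\le\bar V$ proves (iii). ∎

### B.2 Proof of Theorem 2.2

We use the identity

$$
D_{ik}+D_{kj}-D_{ij}=\langle e_i-e_k,\,e_j-e_k\rangle. \tag{B.2}
$$

**Proof of (i).** There is nothing to prove for $J=2$. For $J=3$, Lemma 2.1 says that $p$ is the circumcenter of the triangle $e_1e_2e_3$ in the norm $\|\cdot\|$, and that it lies in the interior. The triangle is therefore acute, and (B.2) is positive.

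**Proof of (ii).** The matrix on the right of (2.3) annihilates $\mathbf 1$ and maps $\operatorname{diag}(\tau)^{-1}a$ to $a$ for every $a\in H$. This verifies (2.3). The same calculation gives $S^{-1}a=\Pi\operatorname{diag}(p)^{-1}a$ for $a\in H$.

Apply the formula $\sqrt\lambda=\frac2\pi\int_0^\infty(1+s^2/\lambda)^{-1}ds$ to $C^{1/2}SC^{1/2}$. This gives

$$
K^{-1}=\frac2\pi\int_0^\infty(C+s^2S^{-1})^{-1}\,ds. \tag{B.3}
$$

Fix $s>0$, and put $L=C^{-1}$ and $A=\operatorname{diag}(p)/s^2$. We claim that the integrand equals

$$
N=A-A(L+A)^{-1}A .
$$

First, $N\mathbf 1=0$, because $(L+A)\mathbf 1=A\mathbf 1$. Next, for $a\in H$ let $v=(L+A)^{-1}Aa$. Then $Na=A(a-v)=Lv\in H$, and

$$
(C+s^2S^{-1})Na=\Pi v+\Pi(a-v)=a.
$$

This proves the claim.

The matrix $L$ has nonpositive off-diagonal entries and kernel $\mathbb R\mathbf 1$, so it is the Laplacian of a connected weighted graph. For large $c$, the matrix $B=cI-L-A$ is entrywise nonnegative and irreducible, with eigenvalues in $[0,c)$. Hence $(L+A)^{-1}=\sum_{m\ge0}B^m/c^{m+1}$ has strictly positive entries. All off-diagonal entries of $N$ are thus strictly negative. By (B.3), the same is true of $K^{-1}$.

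Now fix $j\ne k$ and let $f=K(e_j-e_k)$, which is a nonconstant vector. If $l$ minimizes $f_l$, then

$$
(e_j-e_k)_l=(K^{-1}f)_l=\sum_{m\ne l}(K^{-1})_{lm}(f_m-f_l)<0 .
$$

So $k$ is the unique minimizer. For $i\ne k$, expression (B.2) equals $f_i-f_k>0$.

**Failure with four arms.** Choose linearly independent unit vectors $v_1,v_2,v_3\in\mathbb R^3$ that form an obtuse triangle. Three nearby points on a circle of latitude other than the equator will do. Let $v_4$ be the unit vector opposite to $v_1+v_2+v_3$. The four points are affinely independent, and $\sum_kp_kv_k=0$ for some fully supported $p\in\Delta$.

Define $K$ on $H$ by $a^\top Ka=|\sum_ka_kv_k|^2$, and put $\Sigma=KS(p)K+\mathbf 1\mathbf 1^\top$. Then $(C^{1/2}K^{-1}C^{1/2})^2=C^{1/2}S(p)C^{1/2}$, so (2.1) holds at $p$. Since $\|e_i-p\|=1$ for all $i$, the derivatives (A.1) vanish, and $p$ maximizes $F$. Finally, $D_{ij}=|v_i-v_j|^2/2$ violates Condition T at the obtuse angle. ∎

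### B.3 Proof of Theorem 3.1

**Proof of (i).** The first claim follows from (B.1). Under any least-favorable prior, $R(\theta,P,\delta)=W/2$ almost surely. By Lemma A.2, $\theta$ then lies on one of the lines $z^i+\mathbb R\mathbf 1$. Given $(\theta,P)$, the contrast $\Pi\xi$ equals $Ku_j$ with probability $p_j$.

Let $\pi_i$ be the prior mass of the $i$th line. The contrast $\Pi x=K(u_i+u_j)$ reveals the unordered pair $\{i,j\}$. Selecting whichever of the two is more likely to be best has average regret

$$
\sum_{i<j}D_{ij}\min(\pi_ip_j,\pi_jp_i)\le\frac12\sum_{i,j}\pi_ip_jD_{ij}=\frac W2 .
$$

Since the prior is least favorable, equality must hold. Thus $\pi_ip_j=\pi_jp_i$ for all $i,j$, which gives $\pi=p$.

**Proof of (ii).** Let $\phi$ be minimax, and let $G$ be the span of $z^1,\dots,z^J$. Then $\mathbb R^J=G\oplus\mathbb R\mathbf 1$, and $\Sigma_0$ is positive definite on $G$. Put $f_i(x)=\sum_k\phi_k(x)D_{ik}$, the loss of $\phi$ at $\theta=z^i$.

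*Step 1. Quadratic majorants.* Let $\Psi_i(m,M)$ be the supremum of $Ef_i(z^i+\xi)$ over finitely supported laws on $G$ with $E\xi=m$ and $E\xi\xi^\top=M$. This function is bounded and concave on $\{M\succeq mm^\top\}$, and $(0,\Sigma_0)$ is an interior point of that set.

Hence there is an affine function $\ell_i\ge\Psi_i$ with $\ell_i(0,\Sigma_0)=\Psi_i(0,\Sigma_0)\le W/2$. Define the quadratic polynomial $Q_i(z^i+\xi)=\ell_i(\xi,\xi\xi^\top)$. Considering point masses shows that $Q_i\ge f_i$ on $G$. Moreover,

$$
\sum_jp_jQ_i(z^i+z^j)\le W/2 .
$$

*Step 2. Tangency.* By Condition T, $Q_i+Q_j\ge f_i+f_j\ge D_{ij}$ on $G$. Therefore

$$
\frac W2\ge\frac12\sum_{i,j}p_ip_j(Q_i+Q_j)(z^i+z^j)\ge\frac12\sum_{i,j}p_ip_jD_{ij}=\frac W2 .
$$

So $Q_i+Q_j$ attains its minimum $D_{ij}$ at $z^i+z^j$. Taking $j=i$ shows that $Q_i$ attains its minimum $0$ at $2z^i$.

Fix $i\ne j$. On the line $2z^i+2t(z^j-z^i)$, we thus have $Q_i=\alpha t^2$ and $Q_j=\beta(1-t)^2$ for some constants $\alpha,\beta$. Their sum is minimized at $t=1/2$, so $\alpha=\beta$. At $z^i+z^j$, it follows that

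$$
f_i=Q_i=f_j=Q_j=D_{ij}/2.
$$

Strictness of Condition T forces $\phi(z^i+z^j)$ to be supported on $\{i,j\}$. The last display then makes both weights equal to $1/2$.

*Step 3. Positive measure.* In a neighborhood of $z^i+z^j$ in $G$, we have $Q_i<D_{ij}$ and $Q_j<D_{ij}$. In a smaller one, we also have $Q_i+Q_j<D_{ik}+D_{jk}$ for every $k\notin\{i,j\}$. There, $\phi$ cannot equal any $e_k$. The same argument applies to $\phi(\cdot+c\mathbf 1)$ for each $c\in\mathbb R$, since that rule is also minimax. Fubini's theorem completes the proof. ∎

### B.4 Proof of Theorem 3.2

Let $i$ be a best arm, and let $\hat k$ be the arm selected by $\phi^0$. Then $\theta_i-\theta_{\hat k}\le\xi_{\hat k}-\xi_i$. Since $E\xi=0$, the regret is at most

$$
E\,u_{\hat k}^\top\xi=E\langle u_{\hat k},K^{-1}\xi\rangle\le\sqrt W\,\sqrt{\operatorname{tr}(K^{-1}\Sigma)}=W .
$$

For the lower bound, let $i$ maximize $b_i$ and fix $a\in(0,1)$. Take $\theta=b+az^i$ and $P=P^*$. When $\xi=z^j$, the score $x_k-b_k$ equals a constant minus $aD_{ik}+D_{jk}$. For $k\ne j$, Condition T gives

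$$
aD_{ik}+D_{jk}>a(D_{ik}+D_{kj})\ge aD_{ij}.
$$

So $\phi^b$ selects arm $j$. Its regret is at least $\sum_jp_j(\theta_i-\theta_j)=b_i-p^\top b+aW$. Let $a\uparrow1$. ∎

### B.5 Proof of Proposition 3.1

**Proof of (i).** Use $\pi\sqrt\lambda=\int_0^\infty\log(1+\lambda/t^2)\,dt$ and the determinant formula for a rank-one update. With $a_k=\sigma_k^2/t^2$, they give

$$
\pi F(q)=\int_0^\infty\log\Big[\prod_k(1+a_kq_k)\sum_k\frac{q_k}{1+a_kq_k}\Big]dt .
$$

Start at $q=p$, and move mass from $j$ to $i$. Up to a fixed positive factor, the expression in brackets is

$$
A(1+a_iq_i)(1+a_jq_j)+q_i+q_j+(a_i+a_j)q_iq_j,\qquad A=\sum_{k\ne i,j}\frac{p_k}{1+a_kp_k}>0 .
$$

This is concave along the move. Its initial derivative is

$$
A(a_i-a_j)+(Aa_ia_j+a_i+a_j)(p_j-p_i),
$$

which is positive for every $t$ if $p_i\le p_j$. Monotone convergence of the difference quotients then shows that $F$ has a positive directional derivative at $p$. This contradicts optimality.

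For the remaining parts, put $s_k=\sigma_k^2/\operatorname{tr}\Sigma$ and $h=\sqrt{\operatorname{tr}\Sigma/2}$.

**Proof of (ii).** Let $B_i=\{i\}\cup\{j:\phi(he_i+he_j)\ne e_i\}$. For every pair $i,j$, we have $j\in B_i$ or $i\in B_j$. Hence $\sum_is_i\,s(B_i)\ge1/2$, and some $i$ has $s(B_i)\ge1/2$. Let $r$ be the distribution $s$ conditioned on $B_i$, so that $r_k\le2s_k$.

Let $x=he_i+he_j$ with $j\sim r$. Its mean is $\theta=h(e_i+r)$, and its covariance is $h^2S(r)\preceq2h^2\operatorname{diag}(s)=\Sigma$. Arm $i$ leads every other arm by at least $h(1-2\bar s)$. The deterministic rule misses it with probability at least $1-r_i\ge1-2\bar s$.

**Proof of (iii).** Let $N_k$ be independent Poisson variables with means $2s_k$, and put $\xi_k=h(N_k-2s_k)$. Then $\operatorname{Cov}(\xi)=\Sigma$. Independently draw $I\sim s$, and set $\theta=he_I$.

Observing $x$ is equivalent to observing $M=N+e_I$. The total $T=\sum_kM_k$ is one plus a Poisson variable with mean $2$. Given $T$, the vector $M$ is multinomial with probabilities $s$. Bayes' rule gives $\Pr(I=k\mid M)=M_k/T$. Since $\max_kM_k\le1+\sum_k\binom{M_k}2$, the probability of selecting $I$ is at most

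$$
E\frac1T+E\Big[\frac{T-1}2\Big]\sum_ks_k^2\le\frac{1-e^{-2}}2+\bar s .
$$

The Bayes risk is therefore at least $h\big(\frac{1+e^{-2}}2-\bar s\big)\ge(0.4-\bar s)\sqrt{\operatorname{tr}\Sigma}$. ∎

### B.6 Proof of Theorem 4.1

Write $\xi_k=t_k^\top g+J^{-1/2}\zeta_k$, where $g\in\mathbb R^d$ and $\zeta\in\mathbb R^J$ are independent standard normal vectors. For $v\ne0$, let $k(v)$ be the first index minimizing $|t_k-v/|v||$.

**Step 1. Upper bounds.** Let $T$ be the $J\times d$ matrix with rows $t_k^\top$. Then $W$ is the nuclear norm of $S^{1/2}[\,T,\ J^{-1/2}I_J\,]$. The triangle inequality and Cauchy–Schwarz give

$$
W\le\sqrt{d\operatorname{tr}(T^\top ST)}+\sqrt{\operatorname{tr}S}\le\sqrt d+1 .
$$

Theorems 2.1(i) and 3.2 now supply the upper bounds in both parts.

**Step 2. Lower bound for penalized rules.** Let $i$ maximize $b_i$, fix $a\in(0,1)$, and take $\theta=b+a\sqrt d\,e_i$. Missing arm $i$ costs at least $a\sqrt d$. The rule $\phi^b$ misses it whenever $\xi_{k(g)}-\xi_i>a\sqrt d$. Since

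$$
\xi_{k(g)}-\xi_i\ge(1-\eta_d)|g|-O_p(1),
$$

this event has probability tending to one, uniformly in $b$. Letting $a\uparrow1$ proves (ii).

**Step 3. The prior for part (i).** Fix $\rho\in(2^{-1/2},1)$, and choose constants with

$$
\tfrac12\log2<\alpha'<\alpha<-\tfrac12\log(1-\rho^2).
$$

Let $N=\lceil e^{\alpha d}\rceil$. Draw independent standard normal vectors $\mu_1,\dots,\mu_N\in\mathbb R^d$ and an independent uniform index $I$. Put $\mu^*=\max_m|\mu_m|$ and $\mathcal A=\{k(\mu_m):m\le N\}$. Define

$$
\theta_k=t_k^\top\mu_I-2\mu^*\,1\{k\notin\mathcal A\}.
$$

Give the DM the list $(\mu_m)$ and the vector $Y=\mu_I+g$. This can only lower the Bayes risk, since $x$ can be simulated from these data. Let $\hat\mu$ be the resulting posterior mean of $\mu_I$. Because $|\hat\mu|\le\mu^*$, some arm in $\mathcal A$ has the highest posterior mean reward. Therefore

$$
V(P_d)\ge(1-\eta_d)E|\mu_I|-\tfrac12E\max_{k\in\mathcal A}t_k^\top Y-E|\hat\mu-Y/2| . \tag{B.4}
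$$

**Step 4. The maximum over $\mathcal A$.** For $m\ne I$, the direction $\mu_m/|\mu_m|$ is uniform and independent of $Y$. Its inner product with $Y/|Y|$ has density at most $\sqrt d\,(1-s^2)^{(d-3)/2}$ on $[-1,1]$. The probability that any of these inner products exceeds $\rho$ is at most

$$
N\sqrt d\,(1-\rho^2)^{(d-3)/2}\to0.
$$

For $m=I$, we have $\mu_I^\top Y/|\mu_I|=\sqrt d+O_p(1)$. Also, $|Y|/\sqrt d\to\sqrt2$ in $L^2$, and $\rho\sqrt2>1$. Passing from directions to their nearest $t_k$ costs at most $\eta_d|Y|$. Hence

$$
E\max_{k\in\mathcal A}t_k^\top Y\le(\rho\sqrt2+o(1))\sqrt d. \tag{B.5}
$$

**Step 5. The true index has vanishing posterior weight.** Let $f$ be the density of $\mathcal N(0,2I_d)$. Let $\Lambda_m$ be the density ratio of $\mathcal N(\mu_m,I_d)$ to $f$, evaluated at $Y$. The posterior weights are $w_m=\Lambda_m/\sum_l\Lambda_l$.

Given the list, $(I,Y)$ has density $\Lambda_mf/N$. Since $\sum_mw_m=1$,

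$$
E\big[w_I1\{\Lambda_I\le e^{\alpha'd}\}\big]\le e^{\alpha'd}/N\to0 .
$$

On the other hand,

$$
\log\Lambda_I=\tfrac d2\log2-\tfrac12|g|^2+\tfrac14|Y|^2=\tfrac d2\log2+o_p(d).
$$

So $\Pr(\Lambda_I>e^{\alpha'd})\to0$, and $Ew_I\to0$.

**Step 6. The posterior mean is close to $Y/2$.** Let $Z=\mu_I-Y/2=(\mu_I-g)/2$. This centered vector is independent of $(Y,I,(\mu_m)_{m\ne I})$. Put

$$
\tilde\mu=\frac{\sum_{m\ne I}\Lambda_m\mu_m}{\sum_{m\ne I}\Lambda_m}.
$$

Then $Z$ is independent of $(Y,\tilde\mu)$, and $\hat\mu-\tilde\mu=w_I(\mu_I-\tilde\mu)$. Since $\hat\mu-Y/2$ is the posterior mean of $Z$,

$$
E|\hat\mu-Y/2|^2=E\,Z^\top(\hat\mu-Y/2)=E\,Z^\top(\hat\mu-\tilde\mu)\le2E\big[w_I|Z|\mu^*\big].
$$

We have $E|Z|^4=O(d^2)$. The Gaussian tail bound $\Pr(|\mu_m|>\sqrt d+s)\le e^{-s^2/2}$ and $\log N=O(d)$ give $E(\mu^*)^4=O(d^2)$. By Hölder's inequality and $w_I^2\le w_I$, the right side above is at most $O(d)\sqrt{Ew_I}=o(d)$.

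Substituting this bound and (B.5) into (B.4) yields

$$
\liminf_{d\to\infty}\frac{V(P_d)}{\sqrt d}\ge1-\frac{\rho}{\sqrt2}.
$$

Letting $\rho\downarrow2^{-1/2}$ gives the lower bound $1/2$ and proves (i). ∎
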